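# The exact step size region of an extragradient-like iterative algorithm for convex gradients and nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient-like algorithm of Qing and Shang takes two projected steps, applies a $W$-mapping, and ends with a viscosity step. We determine all constant step sizes $(\eta,\lambda)$ that guarantee its strong convergence when both steps use the $1$-Lipschitz gradient of one convex function and the viscosity parameters form an arbitrary nonsummable null sequence. Without the nonexpansive mappings, the condition is $|\eta-\lambda|<2$ and $(\eta-1)(\lambda-1)<1$. For arbitrary nonexpansive mappings and weights, one must also require $\eta\le 2$ and cut off the corner $(\sqrt2,2+\sqrt2)$ along an explicit algebraic curve. As an application, we find the exact convergence region of the proximal gradient method with two alternating step sizes.

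**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** gradient projection; long step; nonexpansive mapping; $W$-mapping; strong convergence

## 1 Introduction

Many algorithms use projected gradient steps to solve a variational inequality and a fixed point problem together. Their convergence theorems usually keep each step size below $2/L$, where $L$ is the Lipschitz constant of the gradient, because the step is then nonexpansive.

The algorithm of Qing and Shang [1] takes two projected steps in succession, with independent sizes, and then applies a mapping built from infinitely many nonexpansive mappings. If the two steps belong to unrelated operators, neither can exceed the classical bound, since the other operator may be zero. If they use the same gradient, a short step can compensate for a long one. However, the projections and the nonexpansive mappings move the iterate without regard to the objective, and they may undo this compensation. For exactly which pairs of step sizes does the algorithm still converge?

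We answer this question for constant step sizes, including the boundary cases. Projections alone turn out to cost nothing, and the long step can approach $(2+\sqrt2)/L$. Nonexpansive mappings alone also cost nothing if the short step comes first. When both are present and the weights are arbitrary, a corner of the region is lost, and we determine it exactly.

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_K$. Let $\varphi:H\to\mathbb R$ be convex and differentiable, and let $B=\nabla\varphi$ be $1$-Lipschitz. For an $L$-Lipschitz gradient, all step sizes below are to be divided by $L$. The solution set $VI(K,B)$ of the variational inequality
$$p\in K,\qquad \langle Bp,x-p\rangle\ge0,\quad\forall x\in K,$$
is the set of minimizers of $\varphi$ on $K$. The fixed point set of a mapping $T$ is written $F(T)$.

Let $T_1,T_2,\ldots:K\to K$ be nonexpansive, and let $\gamma_i>0$ satisfy $\sup_i\gamma_i<1$. Recall the mappings of Shimoji and Takahashi [2]:
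$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.1}$$

Building on Iiduka and Takahashi [3] and Marino and Xu [4], Qing and Shang [1] studied the iteration
$$x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nP_K(I-\lambda_nB_1)P_K(I-\eta_nB_2)x_n\big).$$
Here $f$ is a contraction, $A$ is strongly positive, and $B_i$ is $\mu_i$-inverse-strongly monotone. They proved strong convergence for steps in a compact subinterval of $(0,2\min\{\mu_1,\mu_2\})$, using summable increments of the parameters. For $B_1=B_2=B$, their steps lie in the square $(0,2)^2$. Sulaver [5] recently weakened the conditions on the weights in a related scheme, but kept this step bound. Bartz, Dao and Phan [6] allow steps up to $4$ by adding an under-relaxation.

Long steps without under-relaxation have been studied in connection with acceleration. Altschuler [7] found the optimal two-step schedule for unconstrained strongly convex problems; see also [8]. It tends to $(\sqrt2,2+\sqrt2)$ as the condition number grows. Grimmer [9] proved rates for particular periodic schedules without constraints, and observed numerically that projected and proximal steps behave worse. The silver schedule of Altschuler and Parrilo [8, 10] was extended to proximal steps by Bok and Altschuler [11], and its rate for gradient descent is now known to be optimal [12]. These results concern rates. As far as we know, the full set of convergent pairs has not been determined for the projected gradient method, with or without interleaved nonexpansive mappings.

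Our answer involves two sets. The first is
$$\mathcal R=\{(s,\ell)\in(0,\infty)^2:\ |s-\ell|<2,\ (s-1)(\ell-1)<1\}.$$
Every pair in $\mathcal R$ has an entry smaller than $2$. If $(s,\ell)\in\mathcal R$ and $s<2$, then $\ell<\Lambda$, where
$$\Lambda=\Lambda(s)=\begin{cases}s+2,&0<s\le\sqrt2,\\ s/(s-1),&\sqrt2\le s<2.\end{cases}$$
For $0<s<2<\ell$ and $0<t<2$, put
$$\tau=1+\sqrt{1-\frac{s^2}{2(s+\ell)}},\qquad \Theta(t)=(t-s)^2+t(2-t),\qquad g(t)=\frac{t(2+2s-s^2t)}{\Theta(t)}. \tag{2.2}$$
Note that $1.7<\tau<2$. The second set is
$$\mathcal N=\{(s,\ell)\in\mathcal R:\ \ell>2,\ \tau<\ell-1,\ g(\tau)<(\ell-1)^2\}. \tag{2.3}$$
It contains $(1.4,3.3)$ and all points of $\mathcal R$ sufficiently close to $(\sqrt2,2+\sqrt2)$.

We use three known facts.

**Lemma 2.1** [2, 13] *If $\bigcap_iF(T_i)\ne\emptyset$, then $W_n$ converges uniformly on bounded sets to a nonexpansive mapping $W$ with $F(W)=\bigcap_iF(T_i)$.*

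**Lemma 2.2** [14] *If $T:K\to K$ is nonexpansive, $v_n\in K$, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*

**Lemma 2.3** [14, 15] *For all $x,y\in H$,*
$$\varphi(x)\ge\varphi(y)+\langle By,x-y\rangle+\tfrac12\|Bx-By\|^2.$$

The next lemmas combine instances of Lemma 2.3 with subgradient inequalities, a technique taken from [7, 11, 15]. We state them for a proper lower semicontinuous convex function $\psi$ and the mappings
$$S_t=\operatorname{prox}_{t\psi}(I-tB).$$
When $\psi$ is the indicator function of $K$, we have $S_t=P_K(I-tB)$. Each $S_t$ is Lipschitz, and it is nonexpansive if $t\le2$. Its fixed points are the minimizers of $\varphi+\psi$.

Fix such a minimizer $p$, and define
$$B_0x=Bx-Bp,\qquad \varphi_0(x)=\varphi(x)-\varphi(p)-\langle Bp,x-p\rangle,\qquad E(x)=\varphi_0(x)-\tfrac12\|B_0x\|^2,$$
$$h(x)=\psi(x)-\psi(p)+\langle Bp,x-p\rangle,\qquad \Gamma(x,y)=\|B_0x\|^2-\langle B_0x,x-y\rangle+h(y).$$
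Then $h\ge0$ because $-Bp\in\partial\psi(p)$, and $E\ge0$ by Lemma 2.3. For a step $y=S_sx$, we write
$$\begin{gathered}a=B_0x,\quad b=B_0y,\quad d=a-b,\quad \xi=x-y,\quad u=\xi-sa,\\ \Delta=\xi-d=(s-1)a+b+u,\qquad D=\|x-p\|^2-\|y-p\|^2.\end{gathered}$$
Since $u\in s\,\partial h(y)$,
$$\langle u,y-v\rangle\ge s\big(h(y)-h(v)\big)\ge-sh(v),\quad\forall v\in\operatorname{dom}\psi. \tag{2.4}$$

**Lemma 2.4** *For every $s>0$,*
$$D\ge s(2-s)\|a\|^2+\|u\|^2+2sE(x)+2sh(y)\ge\|x-y\|^2+2s\Gamma(x,y). \tag{2.5}$$
*If $0\le m_2\le m_1\le m_2+2s$, then*
$$D\ge s(2-s)\|a\|^2+\|u\|^2+\langle m_1b-m_2a,\Delta\rangle. \tag{2.6}$$
*If $s<2$, there is a constant $C$, depending only on $s$, such that*
$$\|a\|^2+\|b\|^2+\|\xi\|^2+\varphi_0(x)+\varphi_0(y)+h(y)\le CD. \tag{2.7}$$

*Proof* Taking squared norms in $y-p+u=x-p-sa$ gives
$$D=2s\langle a,x-p\rangle-s^2\|a\|^2+\|u\|^2+2\langle u,y-p\rangle.$$
Lemma 2.3 gives $\langle a,x-p\rangle\ge\|a\|^2+E(x)$. Together with (2.4), this proves the first inequality in (2.5). The second follows by dropping $E(x)$ and substituting $u=\xi-sa$.

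Lemma 2.3, applied to $x,y$ in both orders, reads
$$\langle b,\Delta\rangle\le E(x)-E(y)\le\langle a,\Delta\rangle.$$
Hence $2sE(x)\ge(m_1-m_2)(E(x)-E(y))\ge\langle m_1b-m_2a,\Delta\rangle$, which proves (2.6).

Finally, (2.7) follows from (2.5), since $\|b\|\le\|a\|+\|\xi\|$ and $\varphi_0(y)\le\varphi_0(x)+\|a\|\|\xi\|+\frac12\|\xi\|^2$. □

For $t\ge s$, let $Q_t$ be the right side of (2.6) with $m_1=2t$ and $m_2=2(t-s)$. Writing $\Theta(t)=s^2+2(1-s)t$ for all $t$, we obtain by expansion
$$Q_t=\Theta(t)\|a\|^2+2\big\langle a,(s-(2-s)t)b-(t-s)u\big\rangle+2t\|b\|^2+2t\langle b,u\rangle+\|u\|^2 \tag{2.8}$$
and
$$\begin{aligned}Q_t&=\|\xi\|^2+2s\langle a,b\rangle-2t\langle d,\Delta\rangle\\&=\|\xi-td\|^2+t(2-t)\|d\|^2+2s\langle d,b\rangle+2s\|b\|^2.\end{aligned} \tag{2.9}$$

The next estimate shows that two steps decrease the squared distance to $p$ plus a multiple of $h$.

**Lemma 2.5** *Let $0<s<2$ and $0<\ell<\Lambda$. Put $\vartheta=\ell/\Lambda$ and $\kappa=1+2\sqrt2$. For all $z,x'\in\operatorname{dom}\psi$, with $w=y-z$,*
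$$\begin{aligned}D+\|w\|^2+2\ell\Gamma(y,z)\ge{}&(1-\vartheta)(D+\|w\|^2)\\&+\vartheta\Big((2\Lambda-2)h(z)-2h(x')-\frac1\kappa\|x-x'\|^2\Big).\end{aligned} \tag{2.10}$$
*If $z=S_\ell y$, the left side is at most $\|x-p\|^2-\|z-p\|^2$.*

*Proof* Put $k=\Lambda-2$. Then $0<k\le\sqrt2$ and $ks\le2$. First, we show that
$$D\ge k\Lambda\|b\|^2+k\langle u,\Lambda b-\xi\rangle+\frac{1+\sqrt2}{2}k^2\|u\|^2. \tag{2.11}$$
For $u=0$ and $s=\sqrt2$, this is a form of the basic estimate behind the silver schedule [10].

If $s\le\sqrt2$, then $k=s$, and (2.8) gives
$$\begin{aligned}Q_{1+s}&=k\Lambda\|b\|^2+(2-s^2)\|d\|^2+2\langle u,sb-d\rangle+\|u\|^2\\&=k\Lambda\|b\|^2+k\langle u,\Lambda b-\xi\rangle+(2-s^2)\Big\|d-\frac u2\Big\|^2+\Big(\frac12+k+\frac{k^2}4\Big)\|u\|^2.\end{aligned}$$
If $s\ge\sqrt2$, take $m_1=k\Lambda$ and $m_2=ks$ in (2.6). This is allowed because $m_1-m_2=sk^2\le2s$. Since $\Lambda(s-1)=s$ and $k\Lambda(s-1)^2=s(2-s)$, we get
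$$D\ge k\Lambda\|b\|^2+k\langle u,\Lambda b-\xi\rangle+(1+k)\|u\|^2.$$
In both cases, (2.11) follows from $k\le\sqrt2$.

Next, (2.11) and (2.4) yield
$$\begin{aligned}D+\|w\|^2+2\Lambda\Gamma(y,z)\ge{}&\Big\|\Lambda b-w+\frac k2u\Big\|^2+\frac\kappa4k^2\|u\|^2+k\langle u,x'-x\rangle\\&+k\langle u,y-z\rangle+k\langle u,y-x'\rangle+2\Lambda h(z)\\ \ge{}&(2\Lambda-2)h(z)-2h(x')-\frac1\kappa\|x-x'\|^2.\end{aligned}$$
Multiplying by $\vartheta$ and adding $(1-\vartheta)(D+\|w\|^2)$ proves (2.10). The last assertion is (2.5) for the second step. □

The following two lemmas decide when the correction by $h$ can be omitted.

**Lemma 2.6** *If $(s,\ell)\in\mathcal R\setminus\mathcal N$ and $s\le2$, then $\|S_\ell S_sx-p\|\le\|x-p\|$ for every $x\in H$.*

*Proof* For $\ell\le2$, apply (2.5) twice. Now let $\ell>2$, so that $s<2$. We shall find numbers $q_1,q_2,q_3$ such that
$$D\ge q_1\|b\|^2+2q_2\langle b,u\rangle+q_3\|u\|^2 \tag{2.12}$$
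and, with $P=q_1+2\ell$,
$$P\ge\ell^2,\qquad q_2\ge0,\qquad q_2^2\le q_3P,\qquad q_3\le1. \tag{2.13}$$

Suppose first that $s\le(1+\sqrt5)/2$. Put $t=\min\{\tau,\Lambda-1\}$. Then $t\ge s$ and $1<t<2$. Minimizing (2.8) over $a$ gives (2.12) with
$$q_1=g(t)-1,\qquad q_2=\frac{s\,(t(2-t)+t-s)}{\Theta(t)},\qquad q_3=\frac{t(2-t)}{\Theta(t)}. \tag{2.14}$$
Clearly $q_2\ge0$ and $q_3\le1$. Since $1<t\le\tau$, we have $2(s+\ell)t(2-t)\ge s^2$. By (2.9), the quadratic form $Q_t+2\ell\|b\|^2$ is therefore nonnegative for arbitrary vectors $a,b,u$. So is its minimum over $a$, and hence $q_2^2\le q_3P$.

The remaining inequality $P\ge\ell^2$ says that $g(t)\ge(\ell-1)^2$. If $t<\ell-1$, then $t=\tau$, and this holds because $(s,\ell)\notin\mathcal N$. If $t\ge\ell-1$, it follows from
$$g(t)-t^2=\frac{2t(1+s-t)(1-(s-1)t)}{\Theta(t)}\ge0,$$
where we used $t\le\Lambda-1$.

Suppose next that $s>(1+\sqrt5)/2$. Then $q=\Lambda(\Lambda-2)=s(2-s)/(s-1)^2$ is smaller than $s$. Taking $m_1=2q$ and $m_2=0$ in (2.6), we find
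$$D\ge q\|(s-1)a+b\|^2+q\|b\|^2+2q\langle b,u\rangle+\|u\|^2.$$
Thus $q_1=q_2=q$ and $q_3=1$ satisfy (2.12). They satisfy (2.13) because $\ell(\ell-2)\le q$ and $q^2<4<P$.

Finally, let $z=S_\ell y$ and $w=y-z$. We use (2.5) for the second step and complete the square in $b$:
$$\begin{aligned}\|x-p\|^2-\|z-p\|^2&\ge P\|b\|^2+2\langle b,q_2u-\ell w\rangle+q_3\|u\|^2+\|w\|^2+2\ell h(z)\\&\ge\Big(q_3-\frac{q_2^2}P\Big)\|u\|^2+\Big(1-\frac{\ell^2}P\Big)\|w\|^2+\frac{2q_2\ell}P\langle u,w\rangle+2\ell h(z).\end{aligned}$$
By (2.13), the first two terms are nonnegative and $0\le q_2\ell/P\le1$. By (2.4), the last two terms add up to at least $2(\ell-s)h(z)\ge0$. □

**Lemma 2.7** *Let $(s,\ell)\in\mathcal N$. There are a closed half-space $K\subset\mathbb R^3$ with $0$ on its boundary, a convex function with $1$-Lipschitz gradient $B$, and a point $x\in\operatorname{int}K$ such that $0\in VI(K,B)$ and*
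$$\|P_K(I-\ell B)P_K(I-sB)x\|>\|x\|.$$

*Proof* Put $t=\tau$, so that $2(s+\ell)t(2-t)=s^2$. Since $t<\Lambda-1$, both $1+s-t$ and $1-(s-1)t$ are positive. In particular, $s<1+1/t<t$. Define $\rho>0$ by
$$(t-1)\rho^2=(1+s-t)(1-(s-1)t),$$
and define vectors in $\mathbb R^2$ by
$$a=\big((2-s)t-s,\ (s-t(2-t))\rho\big),\qquad b=\big(\Theta(t),\ -t(2-t)\rho\big),\qquad \xi=(sa_1,\ st\rho).$$
Set $u=\xi-sa=(0,u_2)$. Then
$$d=a-b=s\,(t-1-s,\ \rho),\qquad \Delta=\xi-d=s\,\big(1-(s-1)t,\ (t-1)\rho\big).$$
The choice of $\rho$ gives $\langle d,\Delta\rangle=0$. Since $\Theta(t)\ge t(2-t)$ and $1+s-t<1$, we also have
$$\langle a,\Delta\rangle=\langle b,\Delta\rangle=s(1-(s-1)t)\big(\Theta(t)-t(2-t)(1+s-t)\big)\ge0. \tag{2.15}$$

We evaluate $Q_t$ coordinate by coordinate. In the first coordinate, $u_1=0$ and $a_1$ minimizes (2.8), so the contribution is $(g(t)-1)b_1^2$ by (2.14). In the second, $\xi_2=td_2$, and (2.9) gives the contribution $-2\ell b_2^2$. The first line of (2.9) now shows that
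$$\|\xi\|^2+2s\langle a,b\rangle+2\ell\|b\|^2-\ell^2b_1^2=\big(g(t)-(\ell-1)^2\big)b_1^2<0. \tag{2.16}$$

Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$, and let $Z=\operatorname{conv}\{0,a,b\}$. For $\varepsilon,N>0$, put
$$\nu=(0,1,\varepsilon),\qquad K=\{v:\langle\nu,v\rangle\ge0\},\qquad Bv=P_Zv+N\nu.$$
The mapping $B$ is the $1$-Lipschitz gradient of the convex function
$$v\mapsto\max_{c\in Z}\big(\langle c,v\rangle-\tfrac12\|c\|^2\big)+N\langle\nu,v\rangle,$$
and $0\in VI(K,B)$. Let
$$y=(b_1,b_2,-b_2/\varepsilon)\in\nu^\perp,\qquad x=y+sa+u_2\nu.$$
For small $\varepsilon$, we have $\langle\nu,x\rangle=\xi_2+\varepsilon^2u_2>0$, so $x\in\operatorname{int}K$. Clearly $P_Zy=b$. The first two coordinates of $x$ form the vector $a+\Delta$, so (2.15) gives $P_Zx=a$.

For large $N$, both forward steps leave $K$, and $P_K$ acts on them as the orthogonal projection $\Pi$ onto $\nu^\perp$. Hence $S_sx=y$ and $z=S_\ell y=y-\ell\Pi b$. Consequently,
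$$\|x\|^2-\|z\|^2=\|sa+u_2\nu\|^2+2s\langle a,b\rangle+2\ell\|b\|^2-\ell^2\|\Pi b\|^2.$$
As $\varepsilon\to0$, this tends to the negative number (2.16). □

## 3 Main results

By *admissible data* we mean $H,K,\varphi,\{T_i\},\{\gamma_i\}$ as in Section 2 with
$$F=\bigcap_{i=1}^\infty F(T_i)\cap VI(K,B)\ne\emptyset,$$
together with the following:

(a) an $\alpha$-contraction $f:K\to K$, a bounded linear operator $A$ on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and a number $0<\gamma<\bar\gamma/\alpha$;

(b) a point $x_1\in K$ and a sequence $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

The mapping $G=A-\gamma f$ is Lipschitz and strongly monotone with modulus $\bar\gamma-\gamma\alpha$. Thus there is a unique $x^*\in F$ with $\langle Gx^*,v-x^*\rangle\ge0$ for all $v\in F$. Equivalently, $x^*=P_F(\gamma f+I-A)x^*$.

**Theorem 3.1** *Let $\eta,\lambda>0$. For admissible data, with $B=\nabla\varphi$ being $1$-Lipschitz on $H$, generate $\{x_n\}$ by*
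$$\begin{cases}y_n=P_K(x_n-\eta Bx_n),\\ z_n=P_K(y_n-\lambda By_n),\\ x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nz_n\big),\quad n\ge1.\end{cases} \tag{3.1}$$

(i) *The sequence converges strongly to $x^*$ for all admissible data if and only if $(\eta,\lambda)\in\mathcal R\setminus\mathcal N$ and $\eta\le2$.*

(ii) *It converges strongly to $x^*$ for all admissible data with $T_1=T_2=\cdots=I$ if and only if $(\eta,\lambda)\in\mathcal R$.*

(iii) *If $(\eta,\lambda)\in\mathcal N$, it still converges strongly to $x^*$ whenever $\gamma_1\le(3-\sqrt2)/2$ or $B$ has a zero in $K$.*

*Proof* We begin with the convergence assertions. Take $p=x^*$, and let $\psi$ be the indicator function of $K$, so that $h(x)=\langle Bp,x-p\rangle$ on $K$. The letters $c,C$ denote positive constants independent of $n$. Put
$$M_n=1+\|x_n-p\|,\qquad r_n=\|y_n-z_n\|+\|z_n-W_nz_n\|,$$
$$G_n=AW_nz_n-\gamma f(x_n),\qquad e_n=W_nz_n-x_{n+1}.$$
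Lipschitz continuity gives $M_{n+1}+r_n+\|G_n\|\le CM_n$. Since $x_{n+1}=P_K(W_nz_n-\alpha_nG_n)$, we have
$$\|e_n\|\le C\alpha_nM_n,\qquad \|x_{n+1}-p\|^2\le\|W_nz_n-p\|^2-2\alpha_n\langle G_n,x_{n+1}-p\rangle. \tag{3.2}$$

*Step 1.* We construct numbers $\Phi_n$ such that
$$\|y_n-p\|^2\le\Phi_n\le C\big(\|x_n-p\|+\|x_n-p\|^2\big) \tag{3.3}$$
and
$$\Phi_{n+1}+cr_n^2\le\Phi_n-2\alpha_n\langle G_n,x_{n+1}-p\rangle+C\alpha_n^2M_n^2. \tag{3.4}$$

Suppose first that $\eta\le2$. We claim that there are $\omega\ge0$ and $0\le\chi<(1-\gamma_1)/\gamma_1$ such that, for all $n$ and all $x'\in K$,
$$\|z_n-p\|^2+\omega h(z_n)+c\|y_n-z_n\|^2\le\|x_n-p\|^2+\omega h(x')+\chi\|x_n-x'\|^2. \tag{3.5}$$
If $\eta=2$, then $\lambda<2$, and Lemma 2.4 gives (3.5) with $\omega=\chi=0$. If $\eta<2$, Lemma 2.5 with $(s,\ell)=(\eta,\lambda)$ gives (3.5) with $\omega=2\vartheta$ and $\chi=\vartheta/\kappa$. The required bound on $\chi$ is obtained as follows.

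- If $\gamma_1\le(3-\sqrt2)/2$, then $(1-\gamma_1)/\gamma_1\ge1/\kappa>\chi$. This also covers (ii), where the weights have no effect and we may take $\gamma_1=1/2$.
- If $B$ has a zero in $K$, then $p$ minimizes $\varphi$ on $H$, so $h=0$ on $K$. Taking $x'=x_n$ in Lemma 2.5 gives (3.5) with $\omega=\chi=0$.
- If $(\eta,\lambda)\notin\mathcal N$, Lemma 2.6 gives $\|z_n-p\|^2\le\|x_n-p\|^2$. A convex combination of this inequality with (3.5) makes $\chi$ as small as required and keeps $c$ positive.

This proves the claim. Define
$$\Phi_n=\|x_n-p\|^2+\inf_{x'\in K}\big(\omega h(x')+\chi\|x_n-x'\|^2\big).$$
Then (3.3) holds. Since $T_1U_{n,2}$ is nonexpansive and fixes $p$, (2.1) gives
$$\|W_nz_n-p\|^2\le\|z_n-p\|^2-\frac{1-\gamma_1}{\gamma_1}\|z_n-W_nz_n\|^2. \tag{3.6}$$
Fix $\chi'$ with $\chi<\chi'<(1-\gamma_1)/\gamma_1$. Choosing $x'=z_n$ in the definition of $\Phi_{n+1}$, we get
$$\Phi_{n+1}\le\|x_{n+1}-p\|^2+\omega h(z_n)+\chi'\|z_n-W_nz_n\|^2+C\|e_n\|^2.$$
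Now (3.2), (3.6) and (3.5) give (3.4).

Suppose next that $\eta>2$. This occurs only in (ii), so $W_n=I$ and $\lambda<2$. Apply Lemma 2.5 with
$$(s,\ell)=(\lambda,\eta),\qquad x=x'=y_n,\qquad y=z_n,\qquad z=y_{n+1}.$$
The long step starts from $x_{n+1}=z_n-e_n$. By (2.5) and the Lipschitz continuity of $B$,
$$\begin{aligned}\|x_{n+1}-p\|^2-\|y_{n+1}-p\|^2&\ge\|x_{n+1}-y_{n+1}\|^2+2\eta\Gamma(x_{n+1},y_{n+1})\\&\ge\|w\|^2+2\eta\Gamma(z_n,y_{n+1})-C\|e_n\|\big(\|b\|+\|w\|+\|e_n\|\big).\end{aligned}$$
By (2.7), the error term is at most $\frac12(1-\vartheta)(D+\|w\|^2)+C\|e_n\|^2$, and $r_n^2\le CD$. Combining this with (2.10) and (3.2) proves (3.4) for $\Phi_n=\|y_n-p\|^2+2\vartheta h(y_n)$. These numbers also satisfy (3.3).

*Step 2.* We examine the indices at which there is little decrease, following an idea of Maingé [16]. With $c$ as in (3.4), put $V_n=\Phi_n+\frac c2r_{n-1}^2$ for $n\ge2$. Then
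$$V_{n+1}+\frac c2(r_n^2+r_{n-1}^2)\le V_n-2\alpha_n\langle G_n,x_{n+1}-p\rangle+C\alpha_n^2M_n^2. \tag{3.7}$$
The identity $z_n=P_K\big(z_n+\frac\eta\lambda(y_n-\lambda By_n-z_n)\big)$ implies $\|S_\eta y_n-z_n\|\le|1-\eta/\lambda|\,\|y_n-z_n\|$. Since $\|x_{n+1}-y_n\|\le r_n+\|e_n\|$ and $I-S_\eta$ is Lipschitz, it follows that
$$\|x_{n+1}-y_{n+1}\|\le C(r_n+\|e_n\|). \tag{3.8}$$

Let $J$ be an infinite set of indices along which
$$M_{n-1}=O(M_n),\qquad V_{n+1}\ge V_n-o(\alpha_n). \tag{3.9}$$
Along $J$, (3.7) gives $r_n+r_{n-1}=o(M_n)$ and $\langle G_n,x_{n+1}-p\rangle\le o(M_n^2)$. By (3.2) and (3.8),
$$\operatorname{diam}\{x_n,y_n,z_n,W_nz_n,x_{n+1}\}=o(M_n). \tag{3.10}$$
Therefore, along $J$,
$$(\bar\gamma-\gamma\alpha)\|x_n-p\|^2+\langle Gp,x_n-p\rangle\le\langle Gx_n,x_n-p\rangle\le o(M_n^2). \tag{3.11}$$

*Step 3.* We show that $\{x_n\}$ is bounded. By (3.2) and (3.3), we have $M_{j+1}\le C\sqrt{1+V_j}+\frac12M_j$ for large $j$. Hence
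$$\max_{j\le n}M_j^2\le C\Big(1+\max_{2\le j\le n}V_j\Big). \tag{3.12}$$
We also have $V_{n+1}\le CM_n^2$.

Suppose that $\{V_n\}$ is unbounded, and let $J$ consist of those $n$ for which $V_{n+1}\ge\max_{2\le j\le n}V_j$. Along $J$, we have $M_n\to\infty$, and (3.12) shows that (3.9) holds. Dividing (3.11) by $M_n^2$ gives $\bar\gamma-\gamma\alpha\le0$, a contradiction. Thus $\{V_n\}$ is bounded, and so is $\{M_n\}$.

*Step 4.* We show that $x_n\to p$. Fix $\varepsilon>0$. We claim that there is $\delta>0$ such that, for all large $n$,
$$V_{n+1}\le\max\{\varepsilon,\ V_n-\delta\alpha_n\}. \tag{3.13}$$
Otherwise, there is an infinite set $J$ satisfying (3.9) on which $V_{n+1}>\varepsilon$. Along $J$, the diameter in (3.10) tends to zero.

By Lemmas 2.1 and 2.2, every weak cluster point of $\{x_n\}_{n\in J}$ lies in $\bigcap_iF(T_i)$. At least one of $S_\eta,S_\lambda$ is nonexpansive, so Lemma 2.2 also places these cluster points in $VI(K,B)$. Hence $\liminf_{n\in J}\langle Gp,x_n-p\rangle\ge0$.

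Now (3.11) gives $x_n\to p$ along $J$. By (3.10) and (3.3), $V_{n+1}\to0$ along $J$, a contradiction. This proves (3.13).

Since $\sum_n\alpha_n=\infty$, (3.13) implies that $V_n\le\varepsilon$ eventually. Thus $V_n\to0$, and so $y_n\to p$ and $z_n\to p$. Since $e_n\to0$, we conclude that $x_n\to p$.

*Step 5.* We show that $(\eta,\lambda)\in\mathcal R$ is necessary in (i) and (ii). We use the quadratic and Huber functions, which are standard test functions for gradient descent [15]. Take $H=K=\mathbb R$, $T_i=I$, $A=I$ and $\gamma=1$, and write $S=S_\lambda S_\eta$.

If $(\eta-1)(\lambda-1)\ge1$, take $B=I$, $f\equiv1$ and $x_1=1$. Then $x_n\ge1$ for all $n$, whereas $F=\{0\}$.

If $|\eta-\lambda|\ge2$, take $B=P_{[-1,1]}$. Put $s=\min\{\eta,\lambda\}$, $\ell=\max\{\eta,\lambda\}$, and
$$(x^+,x^-)=\begin{cases}(\ell-1,\ -1-s),&\eta<\lambda,\\(\ell-1-s,\ -1),&\eta>\lambda.\end{cases}$$
In both cases, for all small $\varepsilon\ge0$,
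$$Sx^+=x^-,\qquad S(x^-+\varepsilon)=x^+-(\ell-1)\varepsilon. \tag{3.14}$$
Take $f\equiv\ell$, $x_1=x^+$, and $\varepsilon_j=\varepsilon/j$ with $\varepsilon>0$ small. The parameters
$$\alpha_{2j-1}=\frac{\varepsilon_j}{\ell-x^-},\qquad \alpha_{2j}=\frac{(\ell-1)\varepsilon_j}{\ell-x^++(\ell-1)\varepsilon_j}$$
satisfy (b). They give $x_{2j-1}=x^+$ and $x_{2j}=x^-+\varepsilon_j$, so $\{x_n\}$ diverges.

*Step 6.* It remains to exclude $\eta>2$ and $(\eta,\lambda)\in\mathcal N$ in (i). Suppose that $K$ is a closed convex cone, $0\in VI(K,B)$, $x\in K$ and $z=Sx\ne x$. Suppose also that
$$x'=z+\frac{x-z}{\gamma_1}\in K,\qquad \|z\|^2-\|x\|^2\ge\frac{1-\gamma_1}{\gamma_1}\|z-x\|^2. \tag{3.15}$$
The inequality says that $\|x'\|\le\|z\|$. Therefore
$$T_1v=\frac{\max\{0,\langle v,z\rangle\}}{\|z\|^2}\,x'$$
is a nonexpansive self-mapping of $K$ that fixes $0$. With $T_i=I$ for $i\ge2$, we have $0\in F$ and $W_nz=x$. Take $A=I$, $\gamma=1$, $f\equiv x$ and $x_1=x$. Then $x_n=x$ for every $n$, whatever the sequence $\{\alpha_n\}$. But $x\notin F$, because $Sx\ne x$.

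Condition (3.15) holds for all $\gamma_1$ close to $1$ if $x\in\operatorname{int}K$ and $\|Sx\|>\|x\|$. For $(\eta,\lambda)\in\mathcal N$, Lemma 2.7 supplies such a point. For $\eta>2$, take $K=\mathbb R$, $Bv=\max\{v,0\}$ and $x=1$, so that $Sx=1-\eta$. This completes the proof. □

**Remark 3.2** No bound on $\gamma_1$ restores all the pairs of $\mathcal R$ with $\eta>2$, in contrast with (iii). To see this, fix $\gamma_1\in(0,1)$ and let $0<t<\eta-1$. Put $m=(\eta-1-t)/2$, and take
$$K=\mathbb R^2,\qquad Z=\{v:|v_2|\le mv_1/R\},\qquad B=I-P_Z,\qquad x=(R,m+1).$$
As $R\to\infty$, we have $Bx\to(0,1)$ and $BS_\eta x\to(0,-t)$. Since $Z$ is a cone, $\langle Bv,v\rangle=\|Bv\|^2$. Hence (3.15) holds for large $R$ if
$$\eta(\eta-2)-\lambda(2-\lambda)t^2>\frac{1-\gamma_1}{\gamma_1}(\eta-\lambda t)^2.$$
On the hyperbola $(\eta-1)(\lambda-1)=1$, the left side vanishes to first order at $t=\eta-1$, and the right side vanishes to second order. The inequality thus holds for slightly smaller $t$. For $2<\eta<2+\sqrt2$, it persists at nearby points of $\mathcal R$.

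**Remark 3.3** Requiring $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$, as the proof in [1] does, can change the regions in (i) and (ii) only on the lines $|\eta-\lambda|=2$. Indeed, only the Huber example used a special sequence $\{\alpha_n\}$. If $|\eta-\lambda|>2$, its mapping $S$ is odd and satisfies $Sx=x-2m$ near $m=(x^+-x^-)/2$. With $f=0$ and small $\varepsilon>0$, the decreasing parameters
$$\alpha_n=1-\frac{m-\varepsilon/(n+1)}{m+\varepsilon/n}$$
produce the divergent sequence $x_n=(-1)^{n-1}(m-\varepsilon/n)$.

As an application, we consider the proximal gradient method itself.

**Corollary 3.4** *Let $\{t_n\}$ alternate between two positive numbers $\eta$ and $\lambda$. The following statements are equivalent.*

(i) *$|\eta-\lambda|<2$ and $(\eta-1)(\lambda-1)<1$.*

(ii) *For every real Hilbert space, every convex $\varphi$ with $1$-Lipschitz gradient, and every proper lower semicontinuous convex $\psi$ such that $\varphi+\psi$ has a minimizer, each sequence*
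$$x_{n+1}=\operatorname{prox}_{t_n\psi}\big(x_n-t_n\nabla\varphi(x_n)\big)$$
*converges weakly to a minimizer.*

(iii) *The same holds for $H=\mathbb R$ and $\psi=0$.*

*Under these conditions,*
$$\sum_{n\ge2}\big((\varphi+\psi)(x_n)-\min(\varphi+\psi)\big)<\infty.$$

*Proof* Clearly (ii) implies (iii). The quadratic example in Step 5 and the cycle (3.14) with $\varepsilon=0$ show that (iii) implies (i).

Assume (i), and put $s=\min\{\eta,\lambda\}$ and $\ell=\max\{\eta,\lambda\}$. After discarding at most two terms, we may assume that $t_1=s$ and $x_1\in\operatorname{dom}\psi$. Fix a minimizer $p$. By Lemma 2.5 with $x=x'=x_{2j-1}$, the nonnegative quantity
$$\|x_{2j-1}-p\|^2+2\vartheta h(x_{2j-1})$$
decreases from $j$ to $j+1$ by at least
$$(1-\vartheta)\big(D+\|x_{2j}-x_{2j+1}\|^2\big)+\vartheta(2\Lambda-4)h(x_{2j+1}).$$
Since $\Lambda>2$, (2.7) shows that the series $\sum_n\|x_{n+1}-x_n\|^2$, $\sum_n\varphi_0(x_n)$ and $\sum_nh(x_n)$ converge. The objective error equals $\varphi_0+h$, so it is summable. By weak lower semicontinuity, every weak cluster point is a minimizer.

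Moreover, $\|x_n-p\|$ converges for each minimizer $p$. If $p$ and $p'$ are weak cluster points, then $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$. Thus (ii) holds. □

**Remark 3.5** For schedules of period two, the gradient, projected gradient and proximal gradient methods therefore have the same convergence region. In it, the supremum of the long step is $2+\sqrt2$, and the supremum of the mean step is $1+\sqrt2$. For (3.1), we have determined the region that is valid for all weights. We have not determined the full region for each fixed value of $\gamma_1$.
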